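\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Prec}{Prec}
\DeclareMathOperator{\Deconf}{Deconf}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{Near-Optimal and Efficient Learning of Structural Equation Models with Latent Confounders of Arbitrary Strength}}
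\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden common causes distort the dependencies from which causal graphs are learned.
We study Gaussian linear structural equation models with $p$ observed variables, $r$ latent confounders and Markov blankets of size less than $k$.
Yu and Honorio recently gave a guarantee for recovering the graph, and its weights to accuracy $\eps$, from $\eps^{-2}\max\{s\log p,rp\}$ samples, where $s\ge p$.
We give a polynomial-time algorithm which, for well-conditioned models whose confounder loadings are as incoherent as random ones, needs only
\[
n\gtrsim r+\frac{k\log p}{\eps}+\frac{\log p}{\eps^2}+\frac{r^2}{p\,\eps^2}
\]
samples. Nothing is assumed about the strengths of the confounders.
We also prove that all four terms are necessary for estimating the weights, the last one up to a factor $\log^4(2r)$.
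Thus up to $\sqrt{p\log p}$ confounders cost only $O(r)$ additional samples.
\end{abstract}

\section{Introduction}

Observational data are often shaped by factors that nobody measured.
A batch effect moves thousands of gene expression levels together, and a market factor does the same to asset returns.
Some of these factors dominate the data, while others are too faint to be detected.
One data set may contain both kinds, and both kinds can bias a causal graph.

We aim to recover the directed graph among the observed variables, with its weights, from as few samples as possible.
Our starting point is the work of Yu and Honorio~\cite{yu}, who combine the sparse plus low-rank estimator of~\cite{cpw,meng} with the removal of terminal nodes from~\cite{ghoshal}.
Their main result (Theorem~3.13) asks for $n\gtrsim\eps^{-2}\max\{s\log p,rp\}$ samples.
Here $s\ge p$ counts the nonzero entries of the confounder-free precision matrix, and the hidden constant grows with the strength of the confounders.
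The same estimator was used in~\cite{frot} to learn a Markov equivalence class.
For undirected graphs, the guarantees of~\cite{cpw} and the recent ones of~\cite{peng} also need at least order $p$ samples.

Sample sizes logarithmic in $p$ are known under further restrictions.
The methods of~\cite{renzhou,wangallen} treat the confounding as a perturbation, and need its entries in the precision matrix to be $O(\sqrt{\log p/n})$.
The guarantees in~\cite{poet,cevid} for principal component removal and spectral deconfounding assume factors of strength of order $p$. Spectral deconfounding is applied to directed graphs in~\cite{bellot}.
The result closest to ours is RSVP~\cite{rsvp}, which estimates the confounder-free covariance up to scale and can be passed to the PC algorithm.
If the factor strengths lie in an interval $[\gamma_l,\gamma_u]$ above the noise spectrum, its entrywise error bound is of order $\gamma_u/\gamma_l^2+\sqrt{r/p}+\log p/\sqrt n$ \cite[eq.~(11)]{rsvp}, which does not vanish as $n$ grows.
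Its Corollary~8 reaches $\sqrt{\log p/n}$ at any overall strength, provided that $\gamma_u/\gamma_l$ is bounded and $p\log p\ge n^2$.
We need no condition on the strengths and no upper bound on $n$.

Other work addresses different models.
The sample complexity without confounders is studied in~\cite{gao,dky}.
Confounders that touch only a few variables are studied in~\cite{asiaee1,asiaee2}, where the target is an equivalence class or a sparsest representation.

\paragraph{Contributions.}
We construct an estimator of the confounder-free covariance whose error does not depend on the strengths of the confounders (Theorem~\ref{thm:cov}).
From it we recover the graph and the weights with the sample size displayed in the abstract (Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}).
For bounded $k$ and $r$, this replaces $\eps^{-2}p\log p$ in~\cite{yu} by $\eps^{-2}\log p$.
We prove a lower bound that matches up to constants when $r\le\sqrt{p\log p}$, and up to $\log^4(2r)$ otherwise (Theorem~\ref{thm:lower}).
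Our conditions on the confounders differ from the Fisher information conditions of~\cite{yu}. This is unavoidable, because no model satisfies those conditions as they are stated (Proposition~\ref{prop:empty}).

\section{Preliminaries}

This section fixes the notation, describes the model, and introduces the two matrices that the algorithm estimates.

\subsection{Notations}

Let $[p]=\{1,\dots,p\}$, and let $e_i$ be the $i$-th coordinate vector.
The Euclidean and spectral norms are both written $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.
For a matrix $A$, we write $\col(A)$ for its column space, $A_{i\bullet}$ for a row and $A_{VV}$ for a principal submatrix.
A vector is $k$-sparse if it has at most $k$ nonzero entries.
The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the number $M$ in Assumption~\ref{as:reg}.

In a directed acyclic graph (DAG), a set $V$ of nodes is \emph{ancestral} if it contains the parents of its members.
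A node of $V$ is \emph{terminal in $V$} if it has no child in $V$.
The \emph{Markov blanket} of a node consists of its parents, its children and the other parents of its children.

\subsection{A Gaussian SEM with Latent Confounders}

The observed vector $x\in\R^p$ and the latent vector $z$ obey the structural equation model (SEM)
\[
x=Bx+Fz+\varepsilon_X,\qquad z=Dz+\varepsilon_Z .
\]
The dimension of $z$ is at most $r$, where $r\ge1$.
The matrices $B$ and $D$ are supported on DAGs, and $B_{ij}\ne0$ stands for an edge $j\to i$.
All noise variables are independent centered Gaussians, and $\varepsilon_X$ has covariance $N=\Diag(\sigma_1^2,\dots,\sigma_p^2)$.
The rows of $X\in\R^{n\times p}$ are independent copies of $x$, and we want to estimate $B$ and $\supp(B)$.
Graph terminology always refers to the DAG of $B$.

\subsection{Confounder-Free Covariance and Precision Matrices}

The covariance of $x$ is
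\[
\Sigma=\Gamma+AA^\top,\qquad \Gamma^{-1}=S=(I-B)^\top N^{-1}(I-B),\qquad A=(I-B)^{-1}F\,\mathrm{Cov}(z)^{1/2}.
\]
The \emph{strengths} of the confounders are the nonzero eigenvalues of $AA^\top$.
Let $P$ be the orthogonal projector onto $\col(A)$.
For an ancestral set $V$, put $S[V]=(\Gamma_{VV})^{-1}$. As in~\cite{ghoshal} (see Appendix~\ref{app:anc}),
\begin{equation}\label{eq:term}
S[V]_{jj}=\frac1{\sigma_j^2}+\sum_{l\in V}\frac{B_{lj}^2}{\sigma_l^2},
\qquad
S[V]\,e_i=\frac{e_i-B_{i\bullet}^\top}{\sigma_i^2}\quad\text{if $i$ is terminal in $V$.}
\end{equation}
Vectors indexed by $V$ are extended by zeros when needed.

\section{Main Results}

We begin with the conditions that separate edges from confounders, and use them to estimate $\Gamma$ and $S[V]$.
We then add a condition that orients the edges, and finish with the algorithm and its guarantee.
All proofs are in Appendix~\ref{app:proofs}.

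\subsection{Incoherence Conditions for the Latent Confounders}

The analysis in~\cite{yu} rests on two conditions on $\mathcal F=\Sigma\otimes\Sigma$, which it takes from~\cite{meng}.
Assumption~3.1 there requires $\langle\Delta,\mathcal F\Delta\rangle\ge\kappa_{\min}\|\Delta\|_F^2$, with $\kappa_{\min}>0$, on a set that contains $S$.
Assumption~3.2 there fixes two orthogonal projectors $\mathcal P_E,\mathcal P_U$ and numbers $c_1>16$ and $\Lambda\ge5$.
It requires $\|\mathcal P\mathcal F\mathcal P'\|\le\kappa_{\min}/(c_1\Lambda^2)$ for all $\mathcal P\in\{\mathcal P_E,I-\mathcal P_E\}$ and $\mathcal P'\in\{\mathcal P_U,I-\mathcal P_U\}$.

\begin{proposition}[\textbf{The Fisher conditions are incompatible}]\label{prop:empty}
No model satisfies both Assumption~3.1 and Assumption~3.2 of~\cite{yu}.
\end{proposition}

We use the following two conditions instead. They are in the spirit of the degree and incoherence conditions of~\cite{cpw}.

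\begin{assumption}[\textbf{Conditioning and sparsity}]\label{as:reg}
The eigenvalues of $S$ lie in $[1/M,M]$, where $M\ge2$, and every Markov blanket has at most $k-1$ nodes.
\end{assumption}

\begin{assumption}[\textbf{Incoherence}]\label{as:inc}
Every $k$-sparse vector $u$ satisfies $\|Pu\|^2\le\nu\|u\|^2$, where $r/p\le\nu\le c_0/k^2$ and $c_0=c_0(M)>0$ is a sufficiently small constant.
\end{assumption}

Assumption~\ref{as:inc} concerns only $\col(A)$, so it leaves the strengths free.
It is imposed once, on the whole graph.
We always have $\|Pu\|^2\le k\max_iP_{ii}\|u\|^2$, and random loadings do better.

\begin{claim}\label{cl:random}
There is a universal constant $C_*$ with the following property.
Suppose that $\nu_*:=C_*(r+k\log p)/p\le1$ and $p/3\le h\le p$.
With probability at least $0.99$, the projector $P$ onto a uniformly random subspace of $\R^h$ of a given dimension at most $r$ satisfies $\|Pu\|^2\le\nu_*\|u\|^2$ for all $k$-sparse $u$.
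\end{claim}

\subsection{Recovery Guarantees for the Confounder-Free Matrices}

Suppose first that a symmetric estimate $\wh\Gamma$ of $\Gamma$ is available.
We invert it with the CLIME program~\cite{clime}, followed by the correction of~\cite{jvdg}:
\[
\wh\theta_i\in\argmin\{\|\theta\|_1:\|\wh\Gamma_{VV}\theta-e_i\|_\infty\le\lambda\},\qquad
\Prec(\wh\Gamma_{VV},\lambda)_{ij}=e_j^\top\wh\theta_i+e_i^\top\wh\theta_j-\wh\theta_i^\top\wh\Gamma_{VV}\wh\theta_j .
\]
Ties are broken by a fixed rule, and $\wh\theta_i=0$ if the program is infeasible.
The following bound is proved by standard arguments. It shows what we need from $\wh\Gamma$.

\begin{proposition}[\textbf{Deterministic bound for $S$}]\label{prop:det}
Suppose Assumption~\ref{as:reg} holds. Let $V$ be ancestral, $J\subseteq V$, $\theta_i=S[V]e_i$ and $E=(\wh\Gamma-\Gamma)_{VV}$.
Suppose that $|u^\top Eu|\le\|u\|^2/(18M)$ for all $2k$-sparse $u$, and that $\|E\theta_i\|_\infty\le\lambda$ and $|\theta_i^\top E\theta_j|\le\lambda$ for all $i,j\in J$. Then
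\[
|\Prec(\wh\Gamma_{VV},\lambda)_{ij}-S[V]_{ij}|\le\lambda+64Mk\lambda^2\qquad\text{for all }i,j\in J .
\]
\end{proposition}

The main task is to construct $\wh\Gamma$.
Its building block takes two data matrices $X_1,X_2\in\R^{m\times q}$.
Let $Q\in\R^{q\times r}$ hold the $r$ leading right singular vectors of $X_1$, and put
\[
\wh\Sigma=\tfrac1mX_2^\top X_2,\qquad \wh T=Q^\top\wh\Sigma Q,\qquad b=\sqrt{q/m},\qquad \eta=\min\{1,b/b_0\},
\]
where $b_0=b_0(M)$ is a small constant. Define
\begin{equation}\label{eq:H}
H(X_1,X_2)=\wh\Sigma-(\wh\Sigma-I)Q\big(\wh T-(1-\eta)I\big)^{-1}Q^\top(\wh\Sigma-I)
+\frac r{m-r}\big(\wh\Sigma-\wh\Sigma Q\wh T^{-1}Q^\top\wh\Sigma\big).
\end{equation}
The second term subtracts a regularized Nystr\"om approximation of $\wh\Sigma-I$, and the third restores $r$ degrees of freedom.
Adjusting for principal components~\cite{poet}, or for projections chosen independently of the noise~\cite{fanliao}, is an established idea.
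What matters about~\eqref{eq:H} is that its bias is small without any eigengap, and is quadratic in the distance between the confounder-free covariance and $I$.
We can therefore whiten the data with a rough estimate of $S$, obtained recursively.

For $\alpha\in(0,1/2]$, let
\[
q(\alpha)=\max\big\{p,\lceil\nu^{-2}\log(p/\alpha)\rceil\big\},\qquad
\rho(n,\alpha)=\nu\sqrt{\frac{q(\alpha)}n}\asymp\sqrt{\frac{\log(p/\alpha)+p\nu^2}{n}} .
\]
Algorithm~\ref{alg:cov} uses $r,\nu,M$ and the constants $C_0,C_1$ of Theorem~\ref{thm:cov}.

\begin{algorithm}[ht]
\caption{$\Deconf(X,\alpha)$: estimating the confounder-free covariance}\label{alg:cov}
\begin{algorithmic}[1]
\STATE Take disjoint blocks $X_0,X_1,X_2$ of $m=\lfloor n/3\rfloor$ rows of $X$; $q\gets q(\alpha)$; $K\gets I$
\IF{$n>12C_0\nu q$}
\STATE $\lambda\gets M^2C_1\rho(m,\alpha/2)$; $K\gets\Prec(\Deconf(X_0,\alpha/2),\lambda)$
\STATE Set to zero the entries of $K$ of modulus at most $2\lambda$
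\STATE If $K$ has an eigenvalue outside $[1/(2M),2M]$, reset $K\gets I$
\ENDIF
\STATE For $a=1,2$, form $\widetilde X_a$ by appending $q-p$ independent standard Gaussian columns to $X_aK^{1/2}$
\RETURN $\wh\Gamma=K^{-1/2}\,H(\widetilde X_1,\widetilde X_2)_{[p][p]}\,K^{-1/2}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{High-probability bound for $\Gamma$}]\label{thm:cov}
There are constants $b_0,c_0,C_0,C_1$, depending only on $M$, for which the following holds under Assumptions~\ref{as:reg} and~\ref{as:inc}.
Let $\alpha\in(0,1/2]$ and $n\ge C_0(r+k\nu^2q(\alpha))$. Fix a list of at most $2p^3$ pairs of $k$-sparse vectors.
With probability at least $1-\alpha$, the matrix $\wh\Gamma=\Deconf(X,\alpha)$ satisfies
\begin{align*}
|u^\top(\wh\Gamma-\Gamma)v|&\le C_1\rho(n,\alpha)\|u\|\|v\|&&\text{for every listed pair }(u,v),\\
|u^\top(\wh\Gamma-\Gamma)u|&\le C_1\sqrt k\,\rho(n,\alpha)\|u\|^2&&\text{for every $2k$-sparse }u.
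\end{align*}
\end{theorem}

\begin{remark}
For $V=[p]$, the last two results use only the spectrum of $S$ and the sparsity of its columns.
They therefore also give entrywise error $O(\rho+k\rho^2)$ for the sparse component of the undirected model of~\cite{cpw}, once $k\rho^2$ is small.
\end{remark}

\subsection{Identifiability of the Edge Directions}

A Gaussian DAG is not determined by $S$ alone. We use a quantitative form of the condition of~\cite{ghoshal}.

\begin{assumption}[\textbf{Identifiability margin}]\label{as:gap}
There is $\gamma>0$ such that $S[V]_{jj}\ge\min_{l\in V}S[V]_{ll}+\gamma$ whenever $V$ is ancestral and $j\in V$ is not terminal in $V$.
\end{assumption}

This is weaker than Assumption~3.11(i) of~\cite{yu}, which compares $j$ with every terminal node.
We do not need their Assumption~3.11(ii), which bounds all nonzero entries of all the matrices $S[V]$ away from zero.
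By~\eqref{eq:term}, equal noise variances $\sigma^2$ give $\gamma=\min_{B_{ij}\ne0}B_{ij}^2/\sigma^2$.

\subsection{Algorithm and Recovery Guarantees for the SEM}

Algorithm~\ref{alg:dag} removes terminal nodes one at a time, as in~\cite{ghoshal,yu}, with two changes.
First, the confounders are removed using all $p$ variables, before any node is discarded. A small ancestral set carries too little information about them.
Second, one half of the data certifies a set of terminal nodes and the other half chooses among them.
This avoids a union bound over exponentially many ancestral sets.

\begin{algorithm}[ht]
\caption{Learning the DAG and its weights}\label{alg:dag}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X\in\R^{n\times p}$, accuracy $\eps$, failure probability $\alpha$, and $r,\nu,M$
\STATE Run $\Deconf(\cdot,\alpha/2)$ independently on two disjoint blocks of $\lfloor n/2\rfloor$ rows to get $\wh\Gamma$ and $\wh\Gamma'$
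\STATE $\lambda\gets M^2C_1\rho(\lfloor n/2\rfloor,\alpha/2)$; $V\gets[p]$; $\wh B\gets0$
\WHILE{$V\neq\varnothing$}
\STATE $\wh S\gets\Prec(\wh\Gamma_{VV},\lambda)$; $\wh S'\gets\Prec(\wh\Gamma'_{VV},\lambda)$
\STATE $J\gets\{j\in V:\wh S_{jj}\le\min_l\wh S_{ll}+\eps/2\}$; $i\gets\argmin_{j\in J}\wh S'_{jj}$ (smallest index in a tie)
\STATE $V\gets V\setminus\{i\}$; $\wh B_{ij}\gets-\wh S_{ij}/\wh S_{ii}$ for $j\in V$
\ENDWHILE
\RETURN $\wh B$, after setting to zero its entries of modulus at most $\eps/2$
\end{algorithmic}
\end{algorithm}

The algorithm solves $O(p^2+p\log n)$ linear programs. Since $\nu\ge1/p$, all its matrices have size polynomial in $n$, $p$ and $\log(1/\alpha)$.

\begin{theorem}[\textbf{High-probability recovery of $B$}]\label{thm:main}
Suppose Assumptions~\ref{as:reg}, \ref{as:inc} and~\ref{as:gap} hold. Let $0<\eps\le\min\{\gamma,1\}$ and $\alpha\in(0,1/2]$. There is $C=C(M)$ such that, if
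\begin{equation}\label{eq:n}
n\ge C\left[r+\Big(\log\frac p\alpha+p\nu^2\Big)\Big(\frac1{\eps^2}+\frac k\eps\Big)\right],
\end{equation}
then with probability at least $1-\alpha$, Algorithm~\ref{alg:dag} removes the nodes in a reverse topological order and returns $\wh B$ with
\[
\|\wh B-B\|_\infty\le\eps\qquad\text{and}\qquad\{(i,j):|B_{ij}|>\eps\}\subseteq\supp(\wh B)\subseteq\supp(B).
\]
In particular, $\supp(\wh B)=\supp(B)$ if every nonzero weight exceeds $\eps$ in modulus.
\end{theorem}

\begin{remark}
Assumption~\ref{as:inc} gives $r\le p$, $k\le\sqrt p$ and $k\nu^2\le1$.
So for $\alpha=p^{-O(1)}$, the right side of~\eqref{eq:n} is $O(p/\eps^2)$ even at the worst permitted incoherence.
The sample size in~\cite{yu} is always at least of order $p\max\{r,\log p\}/\eps^2$.
\end{remark}

\section{Information-Theoretic Limits}

We now show that little room for improvement is left.
Let $\mathcal M$ be the class of SEMs that satisfy Assumptions~\ref{as:reg}, \ref{as:inc} and~\ref{as:gap} with $M=10$, $\gamma=1/2$ and $\nu=\nu_*$.
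Here $k\ge2$, $k^2\nu_*\le c_0$, and the constant $C_*$ in Claim~\ref{cl:random} is taken large enough.
A lower bound for $\mathcal M$ also holds for larger $M$, larger $\nu$ and smaller $\gamma$.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $0<\eps\le1/500$. If an estimator achieves $\|\wh B-B\|_\infty\le\eps$ with probability at least $3/4$ for every model in $\mathcal M$, then
\[
n\gtrsim r+\frac{k\log p}{\eps}+\frac{\log p}{\eps^2}+\frac{r^2}{p\,\eps^2\log^4(2r)} .
\]
The same bound, without its second term, holds for exact recovery of $\supp(B)$ over the models in $\mathcal M$ whose nonzero weights exceed $\eps$ in modulus.
\end{theorem}

The last term arises because many weak confounders, none of them detectable, can together imitate a set of edges.

\begin{corollary}[\textbf{Minimax sample complexity}]\label{cor:minimax}
For $0<\eps\le1/500$, Algorithm~\ref{alg:dag} meets the conclusion of Theorem~\ref{thm:main} over $\mathcal M$, with $\alpha=1/4$, from
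\[
O\Big(r+\frac{k\log p}{\eps}+\frac{\log p}{\eps^2}+\frac{r^2}{p\,\eps^2}\Big)
\]
samples. For estimating the weights, this is optimal up to a constant if $r\le\sqrt{p\log p}$, and up to $O(\log^4(2r))$ in general.
The same holds for exact recovery of the graph when $k\lesssim1/\eps$.
\end{corollary}

\section{Concluding Remarks}

Two gaps remain between our bounds.
One is the factor $\log^4(2r)$ when there are more than $\sqrt{p\log p}$ confounders.
The other is the term $k\log p/\eps$, which we prove necessary for the weights but not for the graph alone.
Our analysis uses Gaussian noise and known bounds $r,\nu,M$. We have not optimized the constants, and we report no experiments.
Data-driven tuning and other noise distributions are natural next steps.

\begin{thebibliography}{99}\small
\bibitem{asiaee1} A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Causal discovery with mixed latent confounding via precision decomposition. arXiv:2512.24696.
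\bibitem{asiaee2} A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
\bibitem{bellot} A. Bellot and M. van der Schaar. Deconfounded score method: scoring DAGs with dense unobserved confounding. arXiv:2103.15106.
\bibitem{brt} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.
\bibitem{clime} T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{JASA}, 2011.
\bibitem{cailow} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{cevid} D. \'Cevid, P. B\"uhlmann and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. \emph{JMLR}, 2020.
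\bibitem{cpw} V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.}, 2012.
\bibitem{dky} C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
\bibitem{fanliao} J. Fan and Y. Liao. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. arXiv:1908.01252.
\bibitem{poet} J. Fan, Y. Liao and M. Mincheva. Large covariance estimation by thresholding principal orthogonal complements. \emph{JRSS B}, 2013.
\bibitem{frot} B. Frot, P. Nandy and M. Maathuis. Robust causal structure learning with some hidden variables. \emph{JRSS B}, 2019.
\bibitem{gao} M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. \emph{AISTATS}, 2022.
\bibitem{ghoshal} A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 2018.
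\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{jvdg} J. Jankov\'a and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Statist.}, 2015.
\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{meng} Z. Meng, B. Eriksson and A. Hero. Learning latent variable Gaussian graphical models. \emph{ICML}, 2014.
\bibitem{muirhead} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{peng} C. Peng and X. Shen. Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.
\bibitem{rszz} Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 2015.
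\bibitem{renzhou} Z. Ren and H. Zhou. Discussion: Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.}, 2012.
\bibitem{rsvp} R. Shah, B. Frot, G.-A. Thanei and N. Meinshausen. RSVP-graphs: fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076; \emph{JRSS B}, 2020.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{wangallen} M. Wang and G. Allen. Thresholded graphical Lasso adjusts for latent variables. arXiv:2104.06389.
\bibitem{yu} W. Yu and J. Honorio. Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535.
\end{thebibliography}

\appendix

\section{Precision Matrices of Ancestral Sets}\label{app:anc}

The matrix $\Gamma$ is the covariance of the solution of $x=Bx+\varepsilon_X$.
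If $V$ is ancestral, the equations indexed by $V$ involve only $x_V$. Hence
\[
S[V]=(I-B_{VV})^\top N_{VV}^{-1}(I-B_{VV})=\sum_{l\in V}\sigma_l^{-2}(e_l-B_{l\bullet}^\top)(e_l-B_{l\bullet}^\top)^\top .
\]
This gives~\eqref{eq:term}. It also shows that column $i$ of $S[V]$ is supported on $i$ and its Markov blanket.
Under Assumption~\ref{as:reg}, these columns are therefore $k$-sparse.
The eigenvalues of $\Gamma_{VV}$, and so those of $S[V]$, lie in $[1/M,M]$ by interlacing.

\section{Proofs}\label{app:proofs}

We use four standard facts. For $t\ge1$, each of the first three holds with probability at least $1-2e^{-t}$, with a universal constant $C$.
\begin{description}
\item[(G1)] The sample covariance $\wh T$ of $m$ independent $N(0,T)$ vectors in $\R^d$ satisfies
$\|T^{-1/2}\wh TT^{-1/2}-I\|\le C\big(\sqrt{(d+t)/m}+(d+t)/m\big)$.
\item[(G2)] For $a\ge d$, the singular values of an $a\times d$ standard Gaussian matrix are within $\sqrt d+\sqrt{2t}$ of $\sqrt a$.
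\item[(G3)] If $W$ is an $m\times q$ standard Gaussian matrix and $0\preceq R\preceq I$, then
$\|WRW^\top-\tr(R)I\|\le C\big(\sqrt{q(m+t)}+m+t\big)$.
\item[(G4)] In (G1), if $m\ge d$ and $h\ne0$ is fixed, then $m\,h^\top T^{-1}h/h^\top\wh T^{-1}h\sim\chi^2_{m-d+1}$.
\end{description}
Facts (G1) and (G2) are in~\cite{vershynin}, and (G4) is~\cite[Theorem~3.2.12]{muirhead}.
For (G3), note that $W^\top a$ is standard Gaussian for each unit vector $a$.
Apply Bernstein's inequality to $a^\top WRW^\top a$, and take a union bound over a $1/4$-net of size at most $9^m$.

\subsection{Proof of Proposition~\ref{prop:empty}}

\begin{proof}
The first condition, applied to $\Delta=S\ne0$, gives $\|\mathcal F\|\ge\kappa_{\min}$.
The four operators $\mathcal P\mathcal F\mathcal P'$ add up to $\mathcal F$.
So the second condition gives $\|\mathcal F\|\le4\kappa_{\min}/(16\cdot25)<\kappa_{\min}$.
\end{proof}

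\subsection{Proof of Claim~\ref{cl:random}}

\begin{proof}
It suffices to treat $\col(W)$ for an $h\times r$ standard Gaussian matrix $W$. Then $\|Pu\|\le\|W^\top u\|/\sigma_{\min}(W)$.
By (G2) with $t=6$, we have $\sigma_{\min}(W)\ge\sqrt h/2$ if $C_*$ is large.
By (G2) with $t=k\log p+6$ and a union bound, every $k\times r$ submatrix of $W$ has norm at most $\sqrt r+\sqrt k+\sqrt{2t}$.
The total failure probability is at most $4e^{-6}<0.01$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

\begin{proof}
We follow the usual analysis of the Dantzig selector~\cite{brt}.
Fix $i\in J$ and let $h_i=\wh\theta_i-\theta_i$.
Since $\wh\Gamma_{VV}\theta_i=e_i+E\theta_i$, the vector $\theta_i$ is feasible.
Hence $\|\wh\Gamma_{VV}h_i\|_\infty\le2\lambda$ and $\|\wh\theta_i\|_1\le\|\theta_i\|_1$. As $\theta_i$ is $k$-sparse, the latter gives $\|h_i\|_1\le2\sqrt k\|h_i\|$.

Cut $h_i$ into blocks of $k$ coordinates in decreasing order of modulus.
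The Euclidean norms of the blocks add up to at most $\|h_i\|+\|h_i\|_1/\sqrt k\le3\|h_i\|$.
Principal submatrices of $E$ of order at most $2k$ have norm at most $1/(18M)$, so $|h_i^\top Eh_i|\le\|h_i\|^2/(2M)$. Therefore
\[
\frac{\|h_i\|^2}{2M}\le h_i^\top\wh\Gamma_{VV}h_i\le4\lambda\sqrt k\|h_i\|,\qquad\text{and so}\qquad\|h_i\|_1\le16Mk\lambda .
\]
Expanding the definition of $\Prec$ gives
\[
\Prec(\wh\Gamma_{VV},\lambda)_{ij}-S[V]_{ij}=-\theta_i^\top E\theta_j-h_i^\top E\theta_j-h_j^\top E\theta_i-h_i^\top\wh\Gamma_{VV}h_j .
\]
By H\"older's inequality, its modulus is at most $\lambda+16Mk\lambda(\lambda+\lambda+2\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

We first analyze~\eqref{eq:H}. In the lemma, $\Sigma,\Gamma,A,P$ refer to a general model in $\R^q$, which will be the whitened and padded one.

\begin{lemma}[\textbf{One deconfounding step}]\label{lem:step}
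There are constants $b_0$ and $C$ for which the following holds.
Let $X_1,X_2\in\R^{m\times q}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=\Gamma+AA^\top$, the rank of $A$ is at most $r$, and the eigenvalues of $\Gamma$ lie in $[1/(2M^2),2M^2]$.
Let $P$ project onto $\col(A)$, and put $\delta=\|\Gamma-I\|$ and $b=\sqrt{q/m}$. Suppose that
\[
t\ge1,\qquad m\ge C(r+t),\qquad r+t\le2\nu q,\qquad\nu\le1/C,\qquad\delta\le b\le1/\nu .
\]
For each fixed unit vector $u$ with $\|Pu\|^2\le8M^2\nu$, with probability at least $1-Ce^{-t}$,
\[
|u^\top(H(X_1,X_2)-\Gamma)u|\lesssim\nu b+\delta^2/b+\sqrt{t/m}.
\]
\end{lemma}

\begin{proof}
We use a bounded number of events of probability at least $1-2e^{-t}$ and work on their intersection.
Write $\Delta=\Gamma-I$ and $AA^\top=U\Theta U^\top$, where $U$ has orthonormal columns and $\Theta$ is diagonal and positive.
Split $U=(U_s,U_w)$, where the strong part $U_s$ holds the columns whose eigenvalue is at least $\kappa b$. Let $P_s=U_sU_s^\top$.
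The constants $b_0\le1/2$ and $\kappa$ are chosen in Step~1. For $w\in\col(Q)$, define
\[
L(w)=\|A^\top(u-w)\|^2+\eta\|w\|^2 .
\]

\emph{Step 1: some $w_0\in\col(Q)$ has $L(w_0)\lesssim\nu b$.}
It suffices to find $w_0\in\col(Q)$ with
\begin{equation}\label{eq:w0}
U_s^\top w_0=U_s^\top u,\qquad\|Pw_0\|^2\lesssim\nu,\qquad\eta\|w_0\|^2\lesssim\nu b,
\end{equation}
because then $\|A^\top(u-w_0)\|^2\le\kappa b\|P(u-w_0)\|^2\lesssim\nu b$. If $U_s$ is empty, take $w_0=0$.

Suppose first that $b<b_0$, and let $\wh\Sigma_1=X_1^\top X_1/m$.
If $b_0$ is below a universal constant, (G1) and $t\le q$ give $\|\wh\Sigma_1^{-1}-\Sigma^{-1}\|\lesssim b$.
Also $\|\Sigma^{-1}-(I+AA^\top)^{-1}\|\le2M^2\delta\le2M^2b$. Hence
\[
I-\wh\Sigma_1^{-1}=U\Theta(I+\Theta)^{-1}U^\top+E,\qquad\|E\|\le K_1b,
\]
where $K_1$ does not depend on $b_0$ or $\kappa$.
Take $b_0\le1/(6K_1)$ and $\kappa\ge6K_1$. The strong diagonal entries of $\Theta(I+\Theta)^{-1}$ are then at least $3K_1b$.
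The columns of $Q$ are the $r$ leading eigenvectors of $I-\wh\Sigma_1^{-1}$, and its other eigenvalues have modulus at most $K_1b$ by Weyl's inequality.
Multiplying the display by $I-QQ^\top$ on the left and by $U_s$ on the right gives $3K_1b\,\|(I-QQ^\top)U_s\|\le2K_1b$.
So $U_s^\top QQ^\top U_s\succeq\frac59I$, and
\[
w_0=QQ^\top U_s(U_s^\top QQ^\top U_s)^{-1}U_s^\top u
\]
has $\|w_0\|^2\lesssim\nu$. Since $\eta=b/b_0$, it satisfies~\eqref{eq:w0}.

Now suppose that $b\ge b_0$, so that $\eta=1$. Let $Y=X_1U=(Y_s,Y_w)$.
The rows of $X_1(I-P)$ have covariance $(I-P)\Gamma(I-P)$, whose trace $\tau$ satisfies $\tau\lesssim q$. By (G3),
\[
X_1(I-P)X_1^\top=\tau I+E,\qquad X_1X_1^\top=YY^\top+\tau I+E,\qquad\|E\|\le K_2mb,
\]
where $K_2$ depends on $M$ and $b_0$ only.
Let $\Pi$ project onto the $r$ leading left singular vectors of $X_1$.
The $(r+1)$-th eigenvalue of $YY^\top+E$ is at most $\|E\|$, so $\|(I-\Pi)Y\|^2\le2K_2mb$.
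By (G1) in dimension at most $r$, we have $Y_s^\top Y_s\succeq\frac12\kappa mb\,I$ and $\|Y_w\|^2\lesssim mb$.
Fix $\kappa=\max\{6K_1,8K_2\}$. Then $Y_s^\top\Pi Y_s\succeq\frac14\kappa mb\,I$. Put
\[
a=\Pi Y_s(Y_s^\top\Pi Y_s)^{-1}U_s^\top u,\qquad w_0=X_1^\top a\in\col(Q).
\]
We have $\|a\|^2\lesssim\nu/(mb)$ and $U_s^\top w_0=Y_s^\top a=U_s^\top u$. Moreover, using $q=mb^2$,
\[
\|U_w^\top w_0\|^2=\|Y_w^\top a\|^2\lesssim\nu,\qquad
\|(I-P)w_0\|^2=a^\top(\tau I+E)a\lesssim\frac{(q+mb)\nu}{mb}\lesssim\nu b .
\]
This proves~\eqref{eq:w0}.

\emph{Step 2: overlap of $\col(Q)$ with fixed vectors.} We claim that for all $w\in\col(Q)$,
\begin{align}
(u^\top\Delta w)^2&\lesssim(\delta^2/b)\,(L(w)+\nu b),\label{eq:ov1}\\
(u^\top w)^2&\lesssim b^{-2}\,w^\top\Sigma w\qquad\text{if }b\ge b_0.\label{eq:ov2}
\end{align}
If $b<b_0$, then~\eqref{eq:ov1} follows from $\|w\|^2\le L(w)/\eta$. So let $b\ge b_0$.
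Applying (G2) to the first $r$ rows of $X_1\Sigma^{-1/2}$ shows that the $r$-th singular value of $X_1$ is $\gtrsim\sqrt q$.
Fix $y\in\R^q$ and let $y'=(I-P_s)y$. By (G1) in dimension one,
\[
\|Q^\top y'\|^2\lesssim\|X_1y'\|^2/q\lesssim b^{-2}\,y'^\top\Sigma y'\lesssim b^{-2}(\|y\|^2+b\|Py\|^2).
\]
Consequently, for all $w\in\col(Q)$,
\[
(y^\top w)^2\lesssim\|Py\|^2\|P_sw\|^2+b^{-2}(\|y\|^2+b\|Py\|^2)\|w\|^2 .
\]
Every vector $v$ satisfies $\|P_sv\|^2\le\|A^\top v\|^2/(\kappa b)$.
To get~\eqref{eq:ov1}, take $y=\Delta u$ and use $\|P_sw\|^2\lesssim\nu+L(w)/b$ and $\|w\|^2\le L(w)$.
To get~\eqref{eq:ov2}, take $y=u$ and use $\|P_sw\|^2\lesssim w^\top\Sigma w/b$, $\|w\|^2\lesssim w^\top\Sigma w$ and $\nu b\le1$.

\emph{Step 3: the bias.} On $\col(Q)$, consider
\begin{align*}
f(w)&=1+(u-w)^\top(\Sigma-I)(u-w)+\eta\|w\|^2\\
&=u^\top\Gamma u+\|A^\top(u-w)\|^2+w^\top(\Delta+\eta I)w-2u^\top\Delta w .
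\end{align*}
The eigenvalues of $\Delta+\eta I$ are of order $\eta$. Indeed, this matrix is $\Gamma$ if $\eta=1$, and otherwise $\delta\le b\le\eta/2$.
Let $\xi=\nu b+\delta^2/b$. By~\eqref{eq:ov1} and the arithmetic-geometric mean inequality,
\[
cL(w)-C\xi\le f(w)-u^\top\Gamma u\le CL(w)+C\xi .
\]
Let $w_*$ minimize $f$ on $\col(Q)$. Comparing it with $w_0$ gives
\begin{equation}\label{eq:bias}
|f(w_*)-u^\top\Gamma u|+L(w_*)\lesssim\xi .
\end{equation}
It remains to show that $|u^\top Hu-f(w_*)|\lesssim\nu b+\sqrt{t/m}$. We condition on $X_1$ and write $T=Q^\top\Sigma Q$.

\emph{Step 4: the sampling error when $b<b_0$.}
Let $v=u-w_*$. Here $\xi\lesssim b$, so~\eqref{eq:bias} gives $\|w_*\|\lesssim1$ and $v^\top\Sigma v\lesssim1$.
Let $\wh f$ be $f$ with $\wh\Sigma$ in place of $\Sigma$, and let $g=Q^\top(\wh\Sigma-\Sigma)v$. Since $w_*$ is stationary for $f$,
\[
\wh f(w_*+Qa)=f(w_*)+v^\top(\wh\Sigma-\Sigma)v-2a^\top g+a^\top\big(\wh T-(1-\eta)I\big)a .
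\]
Apply (G1) on the span of $v$ and $\col(Q)$. With $\omega=C\sqrt{(r+t)/m}\lesssim\sqrt\nu\,b$, it gives $\wh T\succeq(1-\omega)T$ and $g^\top T^{-1}g\lesssim\omega^2$.
Since $\nu$ is small, $\omega\le\eta/4$.
Also $T\succeq(1-\delta)I\succeq(1-\eta/2)I$, so $(1-\eta)I\preceq(1-\eta/2)T$.
Hence $\wh T-(1-\eta)I\succeq\eta T/4$. Using (G1) in dimension one for $v$, we get
\[
|\min\wh f-f(w_*)|\lesssim\sqrt{t/m}+\omega^2/\eta\lesssim\sqrt{t/m}+\nu b .
\]
Completing the square in $\wh f(Qa)$ shows that $\min\wh f$ is the quadratic form at $u$ of the first two terms of~\eqref{eq:H}.
The third term contributes
\[
0\le\frac r{m-r}\min_{w\in\col(Q)}(u-w)^\top\wh\Sigma(u-w)\le\frac r{m-r}\,v^\top\wh\Sigma v\lesssim\frac rm\le2\nu b^2\lesssim\nu b .
\]

\emph{Step 5: the sampling error when $b\ge b_0$.}
Write $X_2u=X_2Q\beta+\varepsilon$, where $\beta=T^{-1}Q^\top\Sigma u$ and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X_2Q$.
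By Step~1, $\sigma^2\le(u-w_0)^\top\Sigma(u-w_0)\lesssim1$.
Let $\wh\beta$ be the least squares coefficient, let $\wh\sigma^2$ be the residual sum of squares divided by $m-r$, and let $h=Q^\top u$.
Since $\eta=1$, expanding~\eqref{eq:H} and minimizing $f$ give
\[
u^\top Hu=\wh\sigma^2+2h^\top\wh\beta-h^\top\wh T^{-1}h,\qquad f(w_*)=\sigma^2+2h^\top\beta-h^\top T^{-1}h .
\]
We compare the three terms. First, $(m-r)\wh\sigma^2\sim\sigma^2\chi^2_{m-r}$, so $|\wh\sigma^2-\sigma^2|\lesssim\sqrt{t/m}$.
Next, \eqref{eq:ov2} says that $h^\top T^{-1}h\lesssim b^{-2}\lesssim1$. By (G4),
\[
|h^\top\wh T^{-1}h-h^\top T^{-1}h|\lesssim b^{-2}\big(r/m+\sqrt{t/m}\big)\lesssim r/q+\sqrt{t/m}\lesssim\nu b+\sqrt{t/m}.
\]
Finally, given $X_2Q$, the variable $h^\top(\wh\beta-\beta)$ is centered Gaussian with variance $\sigma^2h^\top\wh T^{-1}h/m\lesssim1/m$.
So its modulus is $\lesssim\sqrt{t/m}$.
\end{proof}

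\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We use induction on $n$, for all $\alpha$ at once. After $b_0$, the constants are chosen in the order $C_0,C_1,c_0$.
Write $q=q(\alpha)$, $\rho=\rho(n,\alpha)$, $\ell=\log(p/\alpha)$ and $b=\sqrt{q/m}$. Note that
\[
m\ge n/4,\qquad\nu b\le2\rho,\qquad r\le\nu q,\qquad\ell\le\nu^2q,\qquad q(\alpha/2)\le2q .
\]

\emph{The whitening matrix.} We show that with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:delta}
\delta:=\|K^{1/2}\Gamma K^{1/2}-I\|\le M\sqrt{12C_0\nu}\;b .
\end{equation}
If $n\le12C_0\nu q$, then $K=I$, $\delta\le M$ and $12C_0\nu b^2\ge1$, so~\eqref{eq:delta} holds.

Otherwise $m\ge3C_0\nu q\ge C_0(r+k\nu^2q(\alpha/2))$, and the induction hypothesis applies to the recursive call.
Use it with the pairs $(e_j,Se_i)$ and $(Se_j,Se_i)$.
The rate $\rho'=\rho(m,\alpha/2)$ satisfies $\rho'\le\sqrt2\,\nu b\le\sqrt\nu$, so $k\rho'\le\sqrt{c_0}$.
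For small $c_0$, Proposition~\ref{prop:det} thus applies and bounds the entrywise error by $2\lambda$.
After thresholding, $K-S$ is symmetric, is supported on $\supp(S)$, and has entries of modulus at most $4\lambda$.
Hence $\|K-S\|\le4k\lambda\le1/(2M)$, and $K$ is not reset. Moreover,
\[
\delta\le M\|K-S\|\le6M^3C_1k\nu b\le6M^3C_1\sqrt{c_0}\,\sqrt\nu\,b\le\sqrt\nu\,b
\]
for small $c_0$. This proves~\eqref{eq:delta}.

\emph{One quadratic form.} Condition on a matrix $K$ that satisfies~\eqref{eq:delta}. It is independent of $X_1$ and $X_2$.
The rows of $\widetilde X_1,\widetilde X_2$ have covariance $\widetilde\Gamma+\widetilde A\widetilde A^\top$, where
\[
\widetilde\Gamma=\begin{pmatrix}K^{1/2}\Gamma K^{1/2}&0\\0&I\end{pmatrix},\qquad\widetilde A=\begin{pmatrix}K^{1/2}A\\0\end{pmatrix}.
\]
The eigenvalues of $\widetilde\Gamma$ lie in $[1/(2M^2),2M^2]$.
Let $u$ be $2k$-sparse, so that $\|Pu\|^2\le2\nu\|u\|^2$, and put $\widetilde u=(K^{-1/2}u,0)$.
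Then $u^\top(\wh\Gamma-\Gamma)u=\widetilde u^\top(H-\widetilde\Gamma)\widetilde u$. The projection of $\widetilde u$ onto $\col(\widetilde A)$ has squared norm
\[
\sup_{a:\,Aa\ne0}\frac{(u^\top Aa)^2}{\|K^{1/2}Aa\|^2}\le2M\|Pu\|^2\le8M^2\nu\|\widetilde u\|^2 .
\]
Let $C'$ be a constant large enough for the two union bounds below, and let $1\le t\le C'k\ell$. Then $t\le C'k\nu^2q$.
Taking $C_0$ large gives $m\ge C(r+t)$ and $\nu b\le1$.
Taking $c_0$ small gives $r+t\le2\nu q$, $\nu\le1/C$ and $\delta\le b$.
By Lemma~\ref{lem:step} and~\eqref{eq:delta}, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:one}
|u^\top(\wh\Gamma-\Gamma)u|\le C''\rho\,\big(1+\sqrt{t/\ell}\big)\|u\|^2 .
\end{equation}
Here $C''$ depends on $M$ and $C_0$, but not on $C_1$ or $c_0$.

\emph{Union bounds.} For the first conclusion, normalize each listed pair, apply~\eqref{eq:one} to $u+v$ and $u-v$ with $t=C'\ell$, and polarize.
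For the second, take a $1/4$-net of the unit sphere on each set of $2k$ coordinates, and apply~\eqref{eq:one} with $t=C'k\ell$ to these at most $(9p)^{2k}$ points.
Passing from the nets to the spheres costs a factor $2$.
Each union bound fails with probability at most $\alpha/4$. Taking $C_1=2C''(1+\sqrt{C'})$ completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\rho=\rho(\lfloor n/2\rfloor,\alpha/2)$. For large $C$, condition~\eqref{eq:n} ensures that Theorem~\ref{thm:cov} applies to both halves, that $C_1\sqrt k\rho\le1/(18M)$, and that
\[
\zeta:=\lambda+64Mk\lambda^2\le\eps/(8M^3).
\]
For every $V$, write $\wh S[V]=\Prec(\wh\Gamma_{VV},\lambda)$ and $\wh S'[V]=\Prec(\wh\Gamma'_{VV},\lambda)$.

By~\eqref{eq:term}, the vector $\theta_i=S[V]e_i$ is the same for all ancestral sets $V$ in which $i$ is terminal, and $\|\theta_i\|\le M$.
Apply Theorem~\ref{thm:cov} to $\wh\Gamma'$ with the pairs $(e_j,\theta_i)$ and $(\theta_i,\theta_i)$, and then Proposition~\ref{prop:det} with the index set $\{i\}$.
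With probability at least $1-\alpha/2$,
\begin{equation}\label{eq:Sprime}
|\wh S'[V]_{ii}-S[V]_{ii}|\le\zeta\qquad\text{for all ancestral $V$ and all $i$ terminal in $V$.}
\end{equation}

Define a reference sequence of ancestral sets, starting from $V_1=[p]$.
Let $i_a$ minimize $\wh S'[V_a]_{ii}$ over the nodes that are truly terminal in $V_a$, taking the smallest index in a tie, and let $V_{a+1}=V_a\setminus\{i_a\}$.
This sequence is a function of $\wh\Gamma'$, so it is independent of $\wh\Gamma$.
Condition on $\wh\Gamma'$, and apply Theorem~\ref{thm:cov} to $\wh\Gamma$ with the at most $2p^3$ pairs $(e_j,S[V_a]e_i)$ and $(S[V_a]e_j,S[V_a]e_i)$.
By Proposition~\ref{prop:det}, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:Sref}
\|\wh S[V_a]-S[V_a]\|_\infty\le\zeta\qquad\text{for all }a\in[p].
\end{equation}

Assume~\eqref{eq:Sprime} and~\eqref{eq:Sref}. We show by induction that the algorithm follows the reference sequence.
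Suppose that $V=V_a$, and let $s_0=\min_lS[V]_{ll}$. By Assumption~\ref{as:gap}, this minimum is attained at a terminal node.
Every $j\in J$ has $S[V]_{jj}\le s_0+\eps/2+2\zeta<s_0+\gamma$, so it is terminal.
By~\eqref{eq:Sprime}, $S[V]_{i_ai_a}\le s_0+2\zeta$.
By~\eqref{eq:Sref}, it follows that $\wh S_{i_ai_a}\le\min_l\wh S_{ll}+4\zeta$, so $i_a\in J$.
Thus $J$ is a set of terminal nodes that contains $i_a$, and the algorithm selects $i=i_a$.

By~\eqref{eq:term}, for $j\in V\setminus\{i\}$ we have $S[V]_{ij}+B_{ij}S[V]_{ii}=0$ and $|B_{ij}|\le M^2$. Hence, before thresholding,
\[
|\wh B_{ij}-B_{ij}|=\frac{|\wh S_{ij}+B_{ij}\wh S_{ii}|}{\wh S_{ii}}\le\frac{(1+M^2)\zeta}{1/M-\zeta}\le4M^3\zeta\le\frac\eps2 .
\]
For all other $j$, both entries are zero.
Thresholding at $\eps/2$ removes every false edge, keeps every edge with $|B_{ij}|>\eps$, and leaves an error of at most $\eps$.
\end{proof}

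\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Since $k^2\nu_*\le1$ and $C_*$ is large, $p$ is large and $k^3\le p$. It suffices to prove the bound for each of the four terms separately.

For each term we build two priors on SEMs. Each prior gives $\mathcal M$ probability at least $0.95$, and weight matrices drawn from different priors are more than $3\eps$ apart in $\|\cdot\|_\infty$.
A successful estimator then forces the total variation distance between the two laws of $X$ to be at least $2\cdot0.95\cdot0.75-1>0.4$.
We show that this distance is smaller when $n$ is below a small multiple of the term.
In parts (a)--(c), only the first prior has an empty graph, and all nonzero weights exceed $3\eps$. These parts therefore cover exact recovery as well.

Assumption~\ref{as:gap} holds whenever $\sigma_j^{-2}\ge\sigma_i^{-2}+\gamma$ for each edge $j\to i$.
This follows from~\eqref{eq:term}, because each non-terminal node of $V$ has a descendant that is terminal in $V$.

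Let $s=5\eps\le0.01$, $h=\lfloor p/2\rfloor$, $\mathbf e=(1,1)^\top/\sqrt2$ and $N_0=\Diag(1/2,1)$.
Group the nodes into $h$ pairs, which are independent in the absence of confounders. A leftover node is isolated and has variance one.
An \emph{inactive} pair has covariance $N_0$ and no edge.
An \emph{active} pair has covariance $N_0^{1/2}(I+s\mathbf e\mathbf e^\top)N_0^{1/2}$.
It is an SEM with one edge of weight $\sqrt2s/(2+s)>3\eps$, and with noise variances $(2+s)/4$ at the parent and $(2+2s)/(2+s)$ at the child.
Any combination of such pairs satisfies Assumptions~\ref{as:reg} and~\ref{as:gap} with $M=10$ and $\gamma=1/2$.

\emph{(a) The term $r$.} Let $n\le r$.
Make all pairs inactive under the first prior and active under the second.
Under both, let $A=\tau A_0$, where $A_0$ is a $p\times r$ standard Gaussian matrix. Any $A$ is realized by $F=(I-B)A$ with standard Gaussian $z$, and Claim~\ref{cl:random} gives incoherence.
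We have $X/\tau=ZA_0^\top+W/\tau$, where $Z$ is an $n\times r$ standard Gaussian matrix and $W$ is the independent confounder-free data.
Since $Z$ has rank $n$, the matrix $ZA_0^\top$ has a density on $\R^{n\times p}$.
Translation is continuous in $L^1$. So as $\tau\to\infty$, both laws of $X/\tau$ converge in total variation to the law of $ZA_0^\top$.

\emph{(b) The term $\log p/\eps^2$.} Let $A=0$. Compare no active pair with one uniformly chosen active pair.
The $\chi^2$ divergence of the second law from the first is $((1-s^2)^{-n/2}-1)/h$. This is at most $h^{-1/2}$ when $ns^2\le\frac12\log h$.

\emph{(c) The term $r^2/(p\eps^2\log^4(2r))$.}
We use moment matching, a method from~\cite{lns,cailow}. By (a), we may assume that $n>r$.
Let $d=\lceil\log_2(2r)\rceil$.
Markov's inequality states that a polynomial $g$ of degree at most $d$ satisfies $|g'(0)|\le2d^2\max_{[0,1]}|g|$.
So in $C[0,1]$, the function $y$ is at distance at least $1/(2d^2)$ from the span of $y^2,\dots,y^d$.
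By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu=\mu_0-\mu_1$ on $[0,1]$, with $\mu_0,\mu_1\ge0$ of combined mass one, such that
\[
m_1:=\int y\,d\mu\ge\frac1{2d^2},\qquad\int y^j\,d\mu=0\quad(2\le j\le d).
\]
For $z\sim N(0,I_n)$, let $\bar z=z\,\mathbf 1\{\|z\|^2\le4n\}$. Its covariance is $c_nI$, where $c_n=\Pr(\chi^2_{n+2}\le4n)\ge1/2$. Put
\[
\vartheta=\tfrac14\sqrt{h/n},\qquad R=\frac{sh}{\vartheta m_1c_n}\le16d^2s\sqrt{hn}.
\]
If $n\le cr^2/(p\eps^2d^4)$, then $R\le r/50$.

Make all pairs inactive under prior $0$ and active under prior $1$.
Under prior $\iota$, draw a Poisson process $\{y_j\}$ with intensity $R\mu_\iota$.
For each point, add a confounder with loading vector $\sqrt{\vartheta y_j}\,a_j\otimes N_0^{1/2}\mathbf e$, where the $a_j$ are independent uniform unit vectors in $\R^h$.
There are at most $r$ confounders with probability at least $0.98$.
The loading space is $\mathcal W\otimes N_0^{1/2}\mathbf e$ for a uniformly random subspace $\mathcal W\subseteq\R^h$.
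Projecting each pair of coordinates onto the direction $N_0^{1/2}\mathbf e$ increases neither the norm nor the number of nonzero entries of a vector.
So by Claim~\ref{cl:random}, both priors give $\mathcal M$ probability at least $0.95$.

Multiply each pair of coordinates by $N_0^{-1/2}$.
The components orthogonal to $\mathbf e$ are independent noise, with the same law under both priors. The components along $\mathbf e$ form the $n\times h$ matrix
\[
W+\sqrt{\iota s}\,W'+\sum_j\sqrt{\vartheta y_j}\,z_ja_j^\top ,
\]
where $W,W',z_j$ are independent and standard Gaussian.
Replace each $z_j$ by $\bar z_j$. This changes each law by at most $R\Pr(\chi_n^2>4n)\le(r/50)e^{-0.8r}\le0.01$ in total variation.

Let $\phi$ be the density of $W$, let $\wh\phi$ be its characteristic function, and let $\Xi=\bar za^\top$.
The two modified laws have characteristic functions $e^{\psi_\iota}\wh\phi$, where
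\[
\psi_\iota(\xi)=-\frac{\iota s}2\|\xi\|_F^2+R\int\big(\E e^{\mathrm i\sqrt{\vartheta y}\langle\xi,\Xi\rangle}-1\big)\,d\mu_\iota(y).
\]
Their difference is $\int_0^1e^{\tau\psi_0+(1-\tau)\psi_1}(\psi_0-\psi_1)\wh\phi\,d\tau$.
Each $e^{\tau\psi_0+(1-\tau)\psi_1}$ is the characteristic function of a probability law, and $(\psi_0-\psi_1)\wh\phi$ is the Fourier transform of $g\phi$, where
\[
g(x)=R\int\E\Big[\frac{\phi(x-\sqrt{\vartheta y}\,\Xi)}{\phi(x)}-1\Big]d\mu(y)-\frac s2\big(\|x\|_F^2-nh\big).
\]
Convolution with a probability law does not increase the $L^1$ norm. So the $L^1$ distance between the modified laws is at most $\int|g|\phi\le\|g\|_{L^2(\phi)}$.

We now use the Hermite expansion $\phi(x-v)/\phi(x)=\sum_{j\ge0}\mathsf H_j(x;v)$.
Terms of different degrees are orthogonal in $L^2(\phi)$, and $\int\mathsf H_j(\cdot;v)\mathsf H_j(\cdot;v')\phi=\langle v,v'\rangle^j/j!$.
In $g$, degree zero cancels, and odd degrees vanish because $\Xi$ and $-\Xi$ have the same law.
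We have $\mathsf H_2(x;v)=(\langle x,v\rangle^2-\|v\|_F^2)/2$, and $\Xi$ has covariance $(c_n/h)I$.
So the part of degree two is $\frac12(R\vartheta m_1c_n/h-s)(\|x\|_F^2-nh)$, which is zero by the choice of $R$.
Degrees $4,\dots,2d$ vanish by the choice of $\mu$.
For an independent copy $\Xi'$,
\[
\E\langle\Xi,\Xi'\rangle^{2j}=\E\langle\bar z,\bar z'\rangle^{2j}\,\E\langle a,a'\rangle^{2j}
\le(2j-1)!!\,(4n)^j\cdot\frac{(2j-1)!!}{h^j}\le(2j)!\Big(\frac{4n}h\Big)^j .
\]
Therefore $\|g\|_{L^2(\phi)}^2\le R^2\sum_{j>d}(4n\vartheta^2/h)^j\le R^24^{-d}\le10^{-4}$.
The original laws are thus within $0.03$ in total variation.

\emph{(d) The term $k\log p/\eps$.}
We adapt to DAGs the construction of~\cite{rszz} for precision matrices.
For $k=2$, this term is covered by (b), so let $k'=k-2\ge1$. Let $A=0$ and
\[
x_1=y_1/\sqrt2,\qquad x_2=y_1+y_2,\qquad x_j=y_j/\sqrt3\quad(j\ge3).
\]
Under the first prior, $y\sim N(0,I)$.
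Under the second, draw a uniform $k'$-subset $J$ of $\{3,\dots,p\}$, put $a_J=\sqrt{s/k'}\,\mathbf 1_J$, and let $y\sim N(0,I+\Delta_J)$.
Here $\Delta_J=\mathbf ea_J^\top+a_J\mathbf e^\top$, with $\mathbf e$ placed on the first two coordinates.

The second model is an SEM with edges from $J$ to nodes $1$ and $2$, and an edge $1\to2$. Its Markov blankets have at most $k-1$ nodes.
Given $y_3,\dots,y_p$, the pair $(y_1,y_2)$ has covariance $I-s\mathbf e\mathbf e^\top$.
So $B_{21}$ differs from its value $\sqrt2$ in the first model by $\sqrt2s/(2-s)>3\eps$.
In both models, $\sigma_j^{-2}=3$ for $j\ge3$, $\sigma_1^{-2}\in[2,2.02]$ and $\sigma_2^{-2}\in[1,1.01]$.
The eigenvalues of the first covariance lie in $[0.2,2.3]$, and $\|\Delta_J\|\le0.1$. Hence all these models are in $\mathcal M$.

For independent $J,J'$, a Gaussian integral gives
\[
1+\chi^2=\E\det(I-\Delta_J\Delta_{J'})^{-n/2}=\E(1-\langle a_J,a_{J'}\rangle)^{-n}
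\le\E e^{2ns|J\cap J'|/k'}\le\exp\Big(\frac{k'^2e^{2ns/k'}}{p-2}\Big).
\]
The last step bounds the hypergeometric moment generating function by the binomial one~\cite{hoeffding}.
If $2ns/k'\le\frac16\log p$, the exponent is at most $p^{5/6}/(p-2)$, which is small for large $p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Since $k^2\nu_*\le1$, we have $k^2\log p\le p$, and so $p\nu_*^2\lesssim r^2/p+\log p$. Also
\[
\frac{kp\nu_*^2}{\eps}\le\frac{p\nu_*^2}{\eps^2}+k^2p\nu_*^2\le\frac{p\nu_*^2}{\eps^2}+C_*(r+k\log p).
\]
Substituting these bounds in~\eqref{eq:n} gives the stated sample size. Optimality follows from Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
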